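\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb,booktabs,natbib}
\newcommand{\QED}{\hspace*{\fill}\rule{2.5mm}{2.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof\ }}{\QED\medskip}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\large\bf Approximating quantiles from coarsened partitions: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A dataset too large to sort can be summarized by sorting its partitions separately and keeping every $d$-th entry of each. Hosseini proved that for $m$ partitions, possibly of unequal sizes and of total length $Cd$, the quantiles of the summary are accurate to within $(m+1)/(C-m)$. We prove this in a few lines from one observation: each tail of the data holds at least $d$ times as many entries as the same tail of the summary. No rank is computed, and ties need no separate treatment. The proof gives the sharp constant $m/C$ and applies unchanged when the partition sizes are not multiples of $d$.
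\end{abstract}

\section{Introduction}

Quantiles of the separate files of a dataset do not determine the quantiles of the whole, but enough of them give a good approximation. The main result of \citet[Theorem 6.1]{hosseini} makes this precise for the ``$d$-coarsening'' algorithm, whatever the arrangement of the data. This paper gives a simpler proof of that result, with a smaller error bound (Theorem \ref{main}). The proof needs only the definitions and the standard lemma below. We then treat partitions of general length in Lemma \ref{general} and compare the bounds numerically.

For a data vector $v$ and $t\in[-\infty,\infty]$, let $F_v(t)$ be the proportion of entries of $v$ that are $\leq t$, and let $G_v(t)$ be the proportion that are $\geq t$. The left and right quantiles at $p\in[0,1]$ are
\[lq_v(p)=\inf\{t\in\R\mid F_v(t)\geq p\},\qquad
rq_v(p)=\sup\{t\in\R\mid F_v(t)\leq p\}.\]
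They are entries of $v$, apart from $lq_v(0)=-\infty$ and $rq_v(1)=\infty$.

\begin{lemma}\label{tails} (Quantile tails lemma)
\begin{enumerate}[a)]
\item If $q$ is $lq_v(p)$ or $rq_v(p)$, then $F_v(q)\geq p$ and $G_v(q)\geq 1-p$.
\item If $1-G_v(t)<p<F_v(t)$, then $lq_v(p)=rq_v(p)=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The two infinite cases are immediate. Otherwise $F_v\leq p$ to the left of $q$ and $F_v\geq p$ to the right of $q$. Taking one-sided limits gives $1-G_v(q)\leq p\leq F_v(q)$.

b) Here $F_v(s)<p$ for $s<t$, and $F_v(s)>p$ for $s\geq t$.
\end{proof}

\section{Previous work}

Letting a selected entry stand for its sorted neighbours is the idea behind the median of the medians of \citet{blum}. Half of the group medians lie on each side of it, and each brings half of its group along, so each side holds at least a quarter of the data. Our count is this classical one at a general level $p$. Counts of the same kind appear in \citet{munro} and \citet{manku}. For equal partitions, \citet{shi} and \citet{alsabti} use them to bound the ranks of regularly spaced samples.

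\citet{hosseini} treats unequal partitions, and the runs of $d$ entries used below come from that paper. Its proof fixes the rank of the output in the summary and splits the summary into a lower and an upper class. An exchange argument then rearranges tied entries so that the runs of the two classes do not overlap. Lemmas on positions (4.2 and 4.3 there) place the output in an interval of levels. A further lemma (6.1 there) and estimates of two rational expressions compare this interval with one containing $p$. All of these steps can be dropped. The two tails are counted separately, so their overlap is harmless, and the count can be made in terms of $p$ itself.

The shortest other route we know is to add rank errors, as is usual for quantile sketches \citep{agarwal,karnin}. To adapt it to this algorithm, one shows that a partition of length $c_id$ with $a_i$ entries $\leq t$ keeps $b_i=\min\{\lfloor a_i/d\rfloor,c_i-1\}$ of them. One then checks that $0\leq a_i-db_i\leq d$, sums over $i$, corrects for the summary having less total weight than the data, and passes from ranks to quantiles. The summed estimate is equivalent to our two tail inequalities, so the saving here is smaller than the saving over the original proof. It lies in reading those inequalities off directly, with no formula for $b_i$ and no error terms to bound, add or renormalize. The bound on the loss is then one subtraction.

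\section{The loss function}

We measure accuracy by the ``probability loss'', or ``degree of separation'', of \citet{hosseini}.

\begin{definition}
For a data vector $x$, let $\delta_x(s,t)=\delta_x(t,s)$ be the proportion of its entries lying strictly between $s$ and $t$. Thus $\delta_x(t,t)=0$, and
\[\delta_x(s,t)=1-F_x(s)-G_x(t)\qquad\mbox{for } s<t.\]
\end{definition}

\section{The coarsening algorithm and its precision}

Let $d,c_1,\cdots,c_m$ be positive integers, let $C=\sum_{i=1}^m c_i$, and let $x$ be a data vector of length $n=Cd$.

\medskip
\noindent{\bf The $d$-coarsening algorithm} \citep{hosseini}:
\begin{enumerate}
\item Split $x$ into $m$ partitions of lengths $l_i=c_id$.
\item Sort the $i$-th partition as $y^i_1\leq\cdots\leq y^i_{l_i}$.
\item Keep the entries $y^i_{jd}$ for $1\leq j\leq c_i-1$.
\item Collect all the kept entries in one vector $w$, and return $\mu=lq_w(p)$ or $\mu=rq_w(p)$.
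\end{enumerate}
The vector $w$ has length $C-m$. We assume $C>m$, as otherwise there is no output.

\begin{theorem}\label{main}
Let $p\in[0,1]$ and let $\mu$ be either output of the algorithm.
\begin{enumerate}[a)]
\item $\delta_x(\mu,lq_x(p))\leq m/C$ and $\delta_x(\mu,rq_x(p))\leq m/C$.
\item If $\mu$ is finite and $\epsilon>m/C$, then $\mu=lq_x(p')=rq_x(p')$ for some $p'\in[p-\epsilon,p+\epsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
To each kept entry $y^i_{jd}$ attach a lower and an upper run of $d$ entries:
\[\underbrace{y^i_{(j-1)d+1}\leq\cdots\leq y^i_{jd}}_{\mbox{\scriptsize lower run}}
\ \leq\
\underbrace{y^i_{jd+1}\leq\cdots\leq y^i_{(j+1)d}}_{\mbox{\scriptsize upper run}}.\]
No two lower runs share a position, and no two upper runs do. If a kept entry is $\leq\mu$, so is its lower run. If it is $\geq\mu$, so is its upper run. Hence each tail at $\mu$ holds at least $d$ times as many entries of $x$ as of $w$. With $\lambda=d(C-m)/n=1-m/C$, this and Lemma \ref{tails} a) give
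\begin{equation}\label{key}
F_x(\mu)\geq\lambda F_w(\mu)\geq\lambda p,\qquad
G_x(\mu)\geq\lambda G_w(\mu)\geq\lambda(1-p).
\end{equation}

a) Let $q$ be $lq_x(p)$ or $rq_x(p)$. As $\lambda\leq1$, Lemma \ref{tails} a) shows that $q$ also satisfies $F_x(q)\geq\lambda p$ and $G_x(q)\geq\lambda(1-p)$. If $\mu=q$ the loss is zero. Otherwise, whichever of the two is smaller,
\[\delta_x(\mu,q)\leq 1-\lambda p-\lambda(1-p)=1-\lambda.\]

b) The open interval $(1-G_x(\mu),F_x(\mu))$ is nonempty, because $\mu$ is an entry of $x$. By (\ref{key}) and $1-\lambda<\epsilon$, it starts below $p+\epsilon$ and ends above $p-\epsilon$. So it contains some $p'\in[p-\epsilon,p+\epsilon]$, and Lemma \ref{tails} b) applies.
\end{proof}

\noindent{\bf Remark.} This contains all of Theorem 6.1 of \citet{hosseini}, which asserts both conclusions with the bound $\epsilon=\frac{m+1}{C-m}>\frac mC$. For $m\geq2$ partitions of common length $cd$, the bound stated there is $\frac{m+1}{m-1}\frac1{c-1}\leq\frac3{c-1}$, and this again exceeds $m/C=1/c$. Finiteness in b) is implicit in the original, since no infinite value is both a left and a right quantile. The only infinite outputs are $lq_w(0)=lq_x(0)$ and $rq_w(1)=rq_x(1)$, which are exact.

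\medskip
\noindent{\bf Remark.} The constant is sharp for every $d,c_1,\cdots,c_m$. Take distinct entries, and put $d$ of the $md$ largest in each partition. Exactly $md$ entries then exceed $\mu=lq_w(1)$. Hence $\delta_x(\mu,rq_x(1))=m/C$ and $\delta_x(\mu,lq_x(1))=m/C-1/n$. Also $rq_x(p')>\mu$ whenever $p'\geq1-m/C$, so b) fails for $\epsilon=m/C$.

\medskip
Files met in practice seldom have lengths divisible by $d$. The same proof covers them.

\begin{lemma}\label{general} (General partition lengths lemma)\\
Suppose $l_i=c_id+r_i$ with $0\leq r_i<d$, and let $R=\sum_{i=1}^m r_i$, so that $n=Cd+R$. Keep $y^i_{jd}$ for $1\leq j\leq c_i-1$ as before. Then Theorem \ref{main} holds with $m/C$ replaced by $\frac{md+R}{Cd+R}$.
\end{lemma}

\begin{proof}
The runs are unchanged. The equality $n=Cd$ was used only to evaluate $1-\lambda=1-d(C-m)/n$, which now equals $\frac{md+R}{Cd+R}$.
\end{proof}

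This bound is below $\frac{m+1}{C-m}+\frac{R}{Cd+R}$, which \citet[Lemma 6.5]{hosseini} derives through a separate lemma on missing data.

\section{Applications and computations}

For a given level $p$ the bound can be lowered further. In the proof of Theorem \ref{main} a), use $F_x(q)\geq p$ and $G_x(q)\geq1-p$ without the factor $\lambda$. The loss is then at most $p(1-\lambda)$ if $\mu<q$, and at most $(1-p)(1-\lambda)$ if $\mu>q$. Thus
\[\delta_x(\mu,q)\leq\max\{p,1-p\}\,\frac mC,\]
which halves the bound for the median. Table \ref{bounds} evaluates the guarantees for the three simulation settings of \citet{hosseini}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
Length & $n=10^7$ & $n=2\times10^7$ & $n=10^8$\\
\midrule
Original bound, $(m+1)/(C-m)$ & 0.05268 & 0.02567 & 0.00503\\
Any quantile, $m/C$ & 0.05 & 0.025 & 0.005\\
Median, $m/(2C)$ & 0.025 & 0.0125 & 0.0025\\
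\bottomrule
\end{tabular}
\caption{Worst-case bounds on the probability loss for $m=1000$ and $d=500$.}
\label{bounds}
\end{table}

\end{document}
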